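# Confining the Kelvin–Helmholtz Instability: Nonlinear Control of One-Signed Vortex Sheets with Four Point Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of a periodic inviscid shear layer by two fixed arrays of equispaced point sources and sinks, each with zero net flux. In the linearized Birkhoff–Rott equation such arrays leave infinitely many unstable modes uncontrollable. We prove that in the nonlinear problem four staggered sources, that is, two scalar inputs, suffice to stop the growth of the layer. We assume that the vorticity is nonnegative, has finite energy and lies between the arrays, and we place no bound on the source strengths.

First, we show that the source flows approximate every Hamiltonian isotopy on compact subsets of the channel. Next, we construct smooth open-loop controls that confine the layer for all time. They work for every weak solution obeying the energy inequality, and hence beyond singularity formation and roll-up. Any sheet carried by a periodic Jordan curve of zero area and zero mean height can be brought arbitrarily close to the flat sheet, in thickness and in the energy of the induced velocity, and held there. If the energy inequality is imposed from each sampling time, a sampled full-state feedback makes the induced velocity converge to a parallel flow at any exponential rate. Finally, for layers of uniform vorticity whose thickness avoids a countable set, a single control of finite duration keeps the layer nearly flat, in the sense of area, forever.

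**Keywords:** Vortex sheets, Instability control, Shear layers, Weak solutions

## 1. Introduction

A shear layer left to itself rolls up into vortices, which merge into a steadily thickening mixing layer. Much of flow control is concerned with preventing this growth by means of a few actuators placed outside the layer. The difficulty is that the number of unstable modes increases without bound as the layer becomes thinner, while the number of actuators stays fixed. Here we ask whether this mismatch is a real obstruction for the nonlinear Euler equations.

The extreme case is the vortex sheet, for which every wavenumber is unstable. The Birkhoff–Rott equation is locally solvable for analytic data (Sulem et al. 1981), but its solutions are expected to form curvature singularities (Moore 1979) and then to roll up (Krasny 1986). When the vorticity has one sign, the motion continues for all time as a weak solution of the Euler equations (Delort 1991; Schochet 1995). That theory provides no uniqueness, and computations indicate that arbitrarily weak noise produces a macroscopic mixing layer (Thalabard, Bec & Mailybaev 2020). A control strategy should therefore apply to all such solutions.

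Protas & Sakajo (2018) proposed to stabilize a sheet with two arrays of $N_c$ point sources and sinks. They found that the linearized modes with wavenumbers divisible by $N_c$ are uncontrollable, and they stabilized truncations to $N<N_c$ wavenumbers numerically. They suggested that large perturbations might be stabilized given sufficiently many actuators, and they named layers of finite thickness as a next step.

The nonlinear theory has dealt with other settings. Coron (1996, 1999) controlled and stabilized smooth Euler flows, and Glass & Horsin (2010) approximately steered curves and vortex patches, using boundary controls with infinitely many degrees of freedom. Agrachev & Sarychev (2006) used finitely many body forces, which create vorticity throughout the fluid. Dorsz & Glass (2022) and Ammari, Hmidi & Yang (2026) controlled finite systems of point vortices. For flows generated by finitely many vector fields, Agrachev & Sarychev (2022) and Agrachev & Kazandjian (2026) reduced approximate controllability to the density of a Lie algebra, and verified it for examples such as trigonometric and Gaussian fields. Pulsed sources and sinks were studied as a stirring device by Jones & Aref (1988). We know of no earlier theorem that confines a vortex sheet beyond its singularity time.

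Our aim is to show that the number of actuators need not grow at all. With the actuation of Protas & Sakajo, either $N_c=2$ in the staggered arrangement or any $N_c\ge3$ is enough. For nonnegative vorticity of finite energy lying between the arrays, we obtain the following.

- One open-loop control confines, for all time, all solutions that obey the energy inequality and have given bounds on their initial thickness and energy (Theorem 2).
- A sheet on a periodic Jordan curve of zero area and zero mean height, however rough or rolled up, can be brought close to the flat sheet and kept there (Theorem 3).
- A sampled feedback makes the velocity induced by the vorticity converge exponentially to a parallel flow (Theorem 4).
- For a layer of uniform vorticity and non-exceptional thickness, the sources can be switched off after an arbitrarily short time, and the layer stays nearly flat forever (Theorem 5).

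The controls are smooth but large, and in Theorems 2–4 they may be unbounded as $t\to\infty$. All four results rest on the density of the Lie algebra of the source flows (Theorem 1), which we deduce from the branching of trajectories at a sink.

Several ingredients are borrowed. Acting quickly so that the control dominates the dynamics goes back to Coron (1996). The stabilizing effect of adverse shear was analysed by Dritschel (1989), and our use of conserved quantities follows Arnold (1966). Other sources are credited where they are used.

The model is set out in §2, and the flows that the sources can generate are characterized in §3. In §4 we develop three tools for weak solutions. The main theorems are stated and proved in §5 and discussed in §6. One energy estimate is given in the appendix.

## 2. Vortex Sheets and Their Actuation

We work on the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$, with points $z=x+iy$ and distance $|z-z'|$. Fix $b>0$ and put $\Pi=\{|y|<b\}$ and $\Pi_c=\{|y|\le c\}$. A stream function $H$ generates the field $X_H=(H_y,-H_x)$. Fields act on functions as derivations, and $\{H,f\}=X_Hf$. The Green function of $-\Delta$ is

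$$G(z)=-\frac1{4\pi}\log(2\cosh y-2\cos x)=-\frac{|y|}{4\pi}+\frac1{2\pi}\sum_{n\ge1}\frac{e^{-n|y|}\cos nx}{n}.\tag{2.1}$$

### 2.1 Vorticity as a Measure

A *state* is a compactly supported nonnegative measure $\mu$ of mass $2\pi$ with finite energy

$$E(\mu)=\frac12\iint G(z-z')\,d\mu\,d\mu.\tag{2.2}$$

It induces the velocity $u_\mu=X_{G*\mu}$, and we write $\|\mu-\nu\|=\|u_\mu-u_\nu\|_{L^2}$. A sheet $z(\gamma)$, parameterized by circulation, corresponds to the image of $d\gamma$. The flat sheet $\tilde\mu$ has stream function $-|y|/2$, so

$$\|\mu-\tilde\mu\|^2=2E(\mu)+\int|y|\,d\mu.\tag{2.3}$$

In particular $E\ge-\pi b$ for states in $\Pi$. A state is *parallel* if it equals its horizontal average $\langle\mu\rangle$. By (2.1), parallel states have $E\le0$.

The self-induced motion is described by Schochet's form

$$B(\mu,\varphi)=\frac12\iint X_G(z-z')\cdot\big(\nabla\varphi(z)-\nabla\varphi(z')\big)\,d\mu\,d\mu.\tag{2.4}$$

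We metrize weak convergence of states in $\Pi$ by the Kantorovich distance $d$, and use four standard properties.

**(P1)** The integrand in (2.4) is bounded by $C\|\varphi\|_{C^2}$.

**(P2)** The set $\mathcal K(c,M)$ of states in $\Pi_c$ with $E\le M$ is weakly compact. On this set $B(\cdot,\varphi)$ is uniformly continuous, uniformly for $\varphi$ bounded in $C^2$. This is Delort's observation: the energy bound gives $(\mu\otimes\mu)\{|z-z'|<r\}\le C/|\log r|$, and elsewhere the integrand is Lipschitz.

**(P3)** If states in $\Pi$ satisfy $\mu_n\to\mu$ weakly and $\limsup E(\mu_n)\le E(\mu)$, then $\|\mu_n-\mu\|\to0$. This follows from (2.3) and weak convergence in $L^2$.

**(P4)** The energy $E(\Phi_\#\mu)$ of a transported state depends continuously on the embedding $\Phi$ in $C^1$, uniformly in $\mu$. Along the flow $\Psi_t$ of $X_H$ we have $\frac d{dt}E(\Psi_{t\#}\mu)=-B(\Psi_{t\#}\mu,H)$.

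### 2.2 Actuation

The set $S$ of sources consists of the points $a_\pm+2\pi k/N_c\pm ib$, $1\le k\le N_c$. As in Protas & Sakajo (2018), the lines $y=\pm b$ carry the sources but impose no boundary condition. Real strengths $Q=(Q_w)$ produce the field $X_Q=(u,v)$ with

$$u-iv=\sum_{w\in S}\frac{Q_w}{4\pi}\cot\frac{z-w}2.\tag{2.5}$$

We call $Q$ and $X_Q$ *admissible* if the strengths in each array sum to zero. Then $X_Q$ has a single-valued stream function $\psi_Q$ in $\Pi$. A *control* is a smooth function $Q(t)$ with admissible values. Throughout the paper we assume that

$$N_c\ge3,\qquad\text{or}\qquad N_c=2\ \text{ and }\ a_+-a_-=\pi/2.\tag{2.6}$$

A *solution* is a weakly continuous family of states $\mu_t$, supported in a compact subset of $\Pi$ locally in time, such that

$$\frac d{dt}\int\varphi\,d\mu_t=B(\mu_t,\varphi)+\int(\partial_t\varphi+X_Q\varphi)\,d\mu_t\tag{2.7}$$

for all $\varphi$ that are $C^1$ in time and $C^2$ in space, and such that

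$$E(\mu_t)\le e(t):=e(0)-\int_0^tB(\mu_{t'},\psi_{Q(t')})\,dt'.\tag{2.8}$$

Inequality (2.8) says that energy is supplied only by the sources. We allow any $e(0)\ge E(\mu_0)$, so that a solution remains one when restricted to a later interval. A solution *starting from* $\mu_0$ has $e(0)=E(\mu_0)$.

Smooth embedded solutions of the controlled Birkhoff–Rott equation are solutions in this sense (cf. Lopes Filho, Nussenzveig Lopes & Schochet 2007). So are Euler flows with bounded nonnegative vorticity. Existence is discussed in §4.1.

## 3. Control-Theoretic Characterization of the Sources

Let $\mathfrak g$ be the span of the iterated Poisson brackets, of length at least two, of admissible stream functions. Its elements are single-valued and real-analytic off $S$. It is a Lie algebra, and $X\mathfrak g\subset\mathfrak g$ for every admissible $X$.

**Theorem 1.** *Under (2.6), $\mathfrak g$ is dense in $C^\infty(\Pi)$.*

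Density fails for $N_c=2$ with aligned arrays, since the vertical lines through the sources are then streamlines of every admissible field.

### 3.1 The Flow near a Sink

Fix $w\in S$ and another source $w'$ in the same array. Let $\zeta=re^{i\theta}$ be the multiple of $\sin\frac{z-w}2\big/\sin\frac{z-w'}2$ with $\zeta'(w)=1$. This is a Möbius function of $e^{iz}$. It is real exactly on the line carrying the array, and it sends the two ends of the cylinder to conjugate non-real points.

Let $X_1$ be the admissible field with complex potential $-\log\zeta$. Its trajectories lie on the rays $\theta=\text{const}$. A ray contains at most one end of the cylinder, so every point reaches $w$ in finite forward time or $w'$ in finite backward time. Near $w$ put

$$s=\int_0^r|dz/d\zeta|^2\,r\,dr=\tfrac12r^2+O(r^3).$$

Then $dx\wedge dy=ds\wedge d\theta$, and

$$X_1=-\partial_s,\qquad\{H,f\}=H_\theta f_s-H_sf_\theta.\tag{3.1}$$

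Since $r$ is analytic in $(\sqrt s,\theta)$, the stream function of an admissible field $X$ that is regular at $w$ has the form $\psi=\psi_0(s,\theta)+\sqrt s\,\psi_1(s,\theta)$, with $\psi_0,\psi_1$ analytic near $s=0$. If $X(w)=\alpha(\cos\vartheta,\sin\vartheta)$, then

$$\psi_1(0,\theta)=\sqrt2\,\alpha\sin(\theta-\vartheta),\qquad Xs=\psi_\theta=\alpha\sqrt{2s}\cos(\theta-\vartheta)+O(s).\tag{3.2}$$

**Lemma 1.** *There is an admissible field $X_2$, regular at $w$, such that $X_2(w)$ is horizontal and nonzero. Moreover, for each of the maps $\theta\mapsto-\theta$ and $\theta\mapsto\pi\pm\theta$, there is an admissible $X$, regular at $w$, such that $Xs$ is not invariant under that map.*

*Proof.* Suppose $N_c\ge3$. For $X_2$ take a source–sink pair at two other points of the array of $w$. Its velocity is horizontal along that array and vanishes nowhere. By (3.2), $X_2s$ is not invariant under $\theta\mapsto\pi\pm\theta$.

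A source in the opposite array, at horizontal offset $a$, induces at $w$ a vertical velocity proportional to $1/(\cosh2b-\cos a)$. Three distinct offsets give at least two values. Hence some admissible $X$ has a nonzero vertical component at $w$, and (3.2) settles the map $\theta\mapsto-\theta$.

Suppose $N_c=2$. For $X_2$ take the opposite pair, whose complex velocity is a real multiple of $1/\cos(z-w\pm2ib)$. Here $\zeta=2\tan\frac{z-w}2$ and $s=r^2/2+O(r^4)$. Up to a nonzero factor,

$$X_2s=\sqrt{2s}\cos\theta\mp2s\tanh(2b)\sin2\theta+O(s^{3/2}).$$

This is invariant under none of the three maps. ∎

### 3.2 Proof of Theorem 1

An *annihilator* is a distribution with compact support off $S$ that vanishes on $\mathfrak g$. By the Hahn–Banach theorem, it suffices to exclude a nonzero annihilator $F$ supported in $\Pi$.

*Step 1: transport and smoothing.* Let $\Phi_t$ be the flow of an admissible field $X$, and let $f\in\mathfrak g$. As long as the transported support avoids $S$, the function $\langle F,f\circ\Phi_t\rangle$ is analytic in $t$. Its derivatives at $t=0$ are $\langle F,X^kf\rangle=0$. Hence $\Phi_{t\#}F$ is an annihilator.

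The $X_1$-trajectory through a point $z\in\Pi$ reaches $w$ or $w'$ in a non-horizontal direction. Let $X_2$ be the field of Lemma 1 for that endpoint. Along the trajectory, $\det(X_1,X_2)$ is meromorphic and not identically zero. Therefore $X_1$ and $(e^{tX_1})^*X_2$ are independent at $z$ for some arbitrarily small $t$.

By compactness, finitely many such fields span the tangent plane at every point of $\operatorname{supp}F$. Compose their flows, and average the image of $F$ over small flow times with a smooth weight. The map from the times to the image of a point is a submersion, so the average is a smooth function. It is an annihilator, and it is nonzero if the weight is sufficiently concentrated. We may thus assume that $F\in C_c^\infty(\Pi)$.

*Step 2: approaching a sink.* Transport $F$ by $X_1$ or $-X_1$ until its support $K$ is at a very small distance $d_0$ from $S$. Rename the objects of §3.1 so that they refer to a source $w$ nearest to $K$. Let $s_0\sim d_0^2/2$ be the minimum of $s$ on the part of $K$ near $w$, and let $U$ be the $d_0/10$-neighbourhood of $K$. Then $U$ misses the disc $\{s\le s_0/2\}$.

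Let $\Phi_t$ now denote the flow of $X_1$. No point of $\overline U$ outside the disc $\{s<3s_0\}$ meets $S$ for $0\le t\le2s_0$. Indeed, such a point cannot reach $w$, by (3.1). It is repelled from $w'$, and near the other sources it moves only by $O(d_0^2)$.

Let $\overline{\mathfrak g}$ be the closure of the complexification of $\mathfrak g$ in $C^\infty(U)$. It is closed under brackets, conjugation and the action of admissible fields.

*Step 3: localized elements.* Let $f\in\mathfrak g$ be the bracket of the stream functions of $X_1$ and $X_2$. By (3.1) and (3.2),

$$f=g_0(s,\theta)+s^{-1/2}g_1(s,\theta),\qquad g_1(0,\theta)=c\sin\theta,\quad c\ne0,$$

with $g_0,g_1$ analytic near $s=0$. Let $F'$ be any annihilator supported in $U$. Split it as $F_1+F_2$, with $F_1$ supported in $\{s<5s_0\}$ and $F_2$ supported off $\{s\le4s_0\}$. For small real $t$,

$$0=\langle F',f\circ\Phi_t\rangle=\big\langle F_1,(s-t)^{-1/2}g_1(s-t,\theta)\big\rangle+R(t).$$

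By Step 2, $R$ is holomorphic in a complex neighbourhood of $[0,2s_0]$. The first term is holomorphic in that neighbourhood slit along $[s_0/2,\infty)$. It equals $-R$ there, so it has no jump across the slit.

Testing the jump against $\phi\in C_c^\infty(0,2s_0)$ gives $\langle F',J_\phi\rangle=0$, where

$$J_\phi(s,\theta)=\int_0^\infty\phi(s+t)\,t^{-1/2}g_1(-t,\theta)\,dt\tag{3.3}$$

is extended by zero outside $\{s\le2s_0\}$. The passage to boundary values is legitimate because all $s$-derivatives can be placed on $\phi$. As $F'$ was arbitrary, $J_\phi\in\overline{\mathfrak g}$.

*Step 4: oscillations.* Call $a$ an *amplitude* if $a=\lim_{\lambda\to\infty}a_\lambda$ in $C^\infty(U)$, where $a_\lambda$ is supported in $\{s\le2s_0\}$ and $e^{i\lambda s}a_\lambda\in\overline{\mathfrak g}$. Amplitudes form a linear space with three properties.

(i) For $\chi\in C_c^\infty(0,2s_0)$, the function $\chi(s)\sin\theta$ is an amplitude. To see this, take $\phi(t)=\sqrt\lambda\,e^{i\lambda t}\chi(t)$ in (3.3), substitute $t=\sigma^2$, and apply stationary phase.

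(ii) If $a$ is an amplitude, so is $(Xs)a$, whenever $X$ is admissible or $X=X_g$ with $g\in\overline{\mathfrak g}$. This follows by applying $(i\lambda)^{-1}X$ to $e^{i\lambda s}a_\lambda$.

(iii) If $a$ and $a'$ are amplitudes, then $\partial_\theta(a\overline{a'})\in\overline{\mathfrak g}$, because

$$\{e^{i\lambda s}a_\lambda,\,e^{-i\lambda s}\overline{a'_\lambda}\}=-i\lambda\,\partial_\theta(a_\lambda\overline{a'_\lambda})+O(1).$$

By (i) and (iii), $\chi(s)\sin2\theta\in\overline{\mathfrak g}$ for every $\chi$. Let $\mathbf m$ be the map with components $s$, $\cos2\theta$ and $Xs$, where $X$ runs through a basis of the admissible fields regular at $w$. By (i) and (ii), $\chi(s)\sin\theta\,P(\mathbf m)$ is an amplitude for every polynomial $P$. Then (iii) gives

$$\iint F_\theta\,\chi(s)\sin^2\theta\;P(\mathbf m)\,ds\,d\theta=0.$$

Thus the image under $\mathbf m$ of the measure $F_\theta\,\chi\sin^2\theta\,ds\,d\theta$ is zero. By Lemma 1 and analyticity, almost every point is alone in its fibre of $\mathbf m$. Hence the measure itself is zero, and $F_\theta=0$ for $s<2s_0$.

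Since $F$ is nonzero somewhere in that disc, $K$ contains a whole circle $s=\text{const}$. The flux of $X_1$ through this circle is nonzero. Undoing the transport of Step 2 deforms the circle, without crossing $S$, into a loop in $\Pi$. Through such a loop every admissible field has zero flux, a contradiction. ∎

### 3.3 Tracking of Hamiltonian Flows

**Corollary 1.** *Let $H$ be smooth on $[0,1]\times\Pi$, and suppose that its flow $\Psi_t$ keeps a compact set $K$ inside $\Pi$. For every $k$ and $\delta>0$ there is a control supported in $(0,1)$ whose flow is within $\delta$ of $\Psi_t$ in $C^k(K)$ for all $t$. If $H$ depends smoothly on a parameter in a closed ball, the control can be chosen to do so too.*

*Proof.* Choose a closed strip in $\Pi$ containing all the sets $\Psi_t(K)$ in its interior. By Theorem 1 and a partition of unity in time and in the parameter, $H$ is approximated in $C^{k+2}$ on this strip by a finite sum $\sum\alpha_j(t)g_j$ of iterated brackets. Cut off the admissible stream functions outside the strip.

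It remains to use the classical averaging theorem (Kurzweil & Jarník 1987; see Agrachev & Kazandjian 2026, Theorem 1, for the resulting statement on flows). For smooth compactly supported fields, the flow of

$$Z(t)+\sqrt n\,\big(2\alpha(t)\cos(nt)\,X+\sin(nt)\,X'\big)$$

converges as $n\to\infty$ to the flow of $Z(t)+\alpha(t)[X,X']$. The convergence holds in every $C^k$, uniformly in time and in smooth parameters. Apply this repeatedly to remove the brackets, longest first. A slight change of time makes the control vanish near $t=0$ and $t=1$. ∎

## 4. Analytical Approach

To use Corollary 1 we need to locate the support of a weak solution, to follow its energy under a strong control, and to find isotopies that make it nearly parallel.

### 4.1 Propagation of the Support

The velocity of a state need not be bounded, so its support cannot be followed along trajectories. We use instead a De Giorgi iteration on the mass estimates of Marchioro (1994).

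**Lemma 2.** *Let $\mu_t$, $0\le t\le T$, be a solution supported in $\Pi_c$, $c<b$. Let $\eta(y)$ be smooth with $0\le\eta\le1$, and suppose that $(1-\eta)\mu_t$ has mass at most $m$. Let $Y$ be a test function on $[0,T]\times\Pi_c$ whose first and second spatial derivatives are bounded by $A$. Assume that $Y<0$ on $\operatorname{supp}\eta$, that $Y(0,\cdot)\le0$ on $\operatorname{supp}\mu_0$, and that*

$$\partial_tY+(X_Q+u_{\eta\mu_t})\cdot\nabla Y\le0\quad\text{wherever }Y\ge0.\tag{4.1}$$

*There is $C_0=C_0(A,b)$ such that, if $C_0\sqrt{mT}\le1$, then $Y\le C_0\sqrt{mT}$ on $\operatorname{supp}\mu_t$.*

*Proof.* Put $r=C_1\sqrt{mT}$ and $\beta=C_2m/r$, with $C_1,C_2$ chosen below, and let $C_0=C_1+C_2/C_1$. Then $r\le1$. For $j\ge0$ define

$$l_j(t)=\beta t+r(1-2^{-j}),\qquad S_j(t)=\{Y>l_j(t)\},\qquad m_j=\sup_t\mu_t(S_j(t)),$$

and let $S_{-1}=\Pi_c$. We claim that $m_j\le8^{1-j}m$. This holds for $j=0,1$. Assume it up to some $j\ge1$.

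Let $\varphi=f(Y-l_j)$, where $f$ increases from $0$ to $1$ on $[0,r2^{-j-1}]$, so that $\|\varphi\|_{C^2}\le C4^jr^{-2}$. Write $\mu=\eta\mu+\nu+\nu'$, where $\nu$ is the restriction of $\mu$ to $S_{j-1}$. Since $\nabla\varphi$ vanishes off $S_j$,

$$B(\mu,\varphi)=B(\nu,\varphi)+\int(u_{\eta\mu}+u_{\nu'})\cdot\nabla\varphi\,d\mu.$$

For $0\le i<j$, the shell $S_{i-1}\setminus S_i$ has $\nu'$-mass at most $8^{2-i}m$, and its distance from $S_j$ is at least $r2^{-i-1}/A$. Summing over the shells gives $|u_{\nu'}|\le Cm/r$ on $S_j$. Choose $C_2$ so that $A|u_{\nu'}|\le\beta$ there.

Now (2.7) and (4.1) give $\frac d{dt}\int\varphi\,d\mu\le B(\nu,\varphi)$. By (P1),

$$m_{j+1}\le CT4^jr^{-2}m_{j-1}^2\le C'C_1^{-2}16^{-j}m\le8^{-j}m$$

if $C_1$ is large. This proves the claim. Letting $j\to\infty$ shows that $\mu_t\{Y>\beta t+r\}=0$. ∎

Take $\eta=0$ and $Y=\pm y-c'-t\sup|X_Q|$. The lemma shows that a solution starting in $\Pi_{c'}$ lies in $\Pi_{c'+C\sqrt t}$ for small $t$. This has two consequences.

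First, a solution cannot leave a strip abruptly. To prove that it stays in a strip, we may assume that it has done so up to the current time and show that it then lies in a smaller one. We call this the *continuity argument*.

Second, Delort's construction gives existence. Mollify $\mu_0$ and cut off $\psi_Q$ near the arrays. For a uniform short time the smooth solutions do not reach the cut-off, and (P2) allows passage to the limit in (2.7) and (2.8). By restarting, every solution can be continued as long as its support stays in a compact subset of $\Pi$. The support bounds in §5 therefore also give global existence.

### 4.2 Short Bursts

For a control $Q$ supported in $(0,1)$, the *burst* of duration $\tau$ is the control $\tau^{-1}Q(t/\tau)$.

**Lemma 3.** *Suppose that the flow $\Phi_\sigma$ of $Q$ keeps a compact set $K$ inside $\Pi$. Given $M$ and $\delta>0$, the following holds for all small $\tau$. For every solution driven by the burst, with $\operatorname{supp}\mu_0\subset K$ and $e(0)\le M$, and for $t=\sigma\tau\le\tau$, the support of $\mu_t$ is within $\delta$ of $\Phi_\sigma(K)$ and*

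$$d(\mu_t,\Phi_{\sigma\#}\mu_0)\le\delta,\qquad\big|e(t)-e(0)-E(\Phi_{\sigma\#}\mu_0)+E(\mu_0)\big|\le\delta.\tag{4.2}$$

*The choice of $\tau$ is uniform over compact families of such controls.*

*Proof.* Choose a strip $\Pi_c$ containing all $\Phi_\sigma(K)$ in its interior, and extend the flow by cutting off $\psi_Q$ outside this strip. Let $Y_0$ vanish on $K$ and equal $1$ outside a small neighbourhood of $K$. Lemma 2 with $\eta=0$ and $Y=Y_0\circ\Phi_{t/\tau}^{-1}$, together with the continuity argument, gives the assertion about the support.

Testing (2.7) with $\varphi\circ\Phi_{t/\tau}^{-1}$ cancels the control. By (P1) the remainder is $O(\tau\|\varphi\|_{C^2})$, which gives the first estimate in (4.2).

Finally, by (2.8) and (P4), the expression in the second estimate equals

$$\Big|\int_0^\sigma\big[B(\mu_{\sigma'\tau},\psi_{Q(\sigma')})-B(\Phi_{\sigma'\#}\mu_0,\psi_{Q(\sigma')})\big]\,d\sigma'\Big|.$$

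By (P1), all these states lie in $\mathcal K(c,M+C)$, with $C$ independent of $\tau$. The estimate follows from (P2). ∎

### 4.3 Mixing

**Lemma 4.** *Let $\mu$ be a state and $\rho$ an even probability measure on $[-r,r]$. Fix the horizontal or the vertical direction. For $0\le\sigma\le1$, let $\mu^\sigma$ be the average of the translates of $\mu$ by $\sigma\xi$ in that direction, with $\xi$ distributed according to $\rho$. For every $\delta>0$ there is a Hamiltonian isotopy $\Psi_t$ such that*

$$\min_\sigma\|\Psi_{t\#}\mu-\mu^\sigma\|<\delta\quad(0\le t\le1),\qquad\|\Psi_{1\#}\mu-\mu^1\|<\delta.$$

*It moves points vertically by at most $\delta$ in the horizontal case, and by at most $r$ in the vertical case.*

*Proof.* Translations act continuously in the norm $\|\cdot\|$. We may therefore replace $\rho$ by the distribution of a smooth $2\pi$-periodic function $\xi$ with zero mean and $|\xi|\le r$.

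Let $p$ be the coordinate transverse to the chosen direction. We first arrange that

$$\iint\log^+\frac1{|p-p'|}\,d\mu\,d\mu<\infty,\tag{4.3}$$

by the projection argument of Kaufman (1968). If $p=y$, apply the shear $y\mapsto y+a_1\cos x+a_2\sin x$. If $p=x$, apply $x\mapsto x+ay$. The average of the new integrand over a small ball of parameters is at most $C(1+\log^+|z-z'|^{-1})$, which is integrable because $E(\mu)<\infty$. So almost every small shear achieves (4.3). By (P3) and (P4), it changes $\mu$, and hence every $\mu^\sigma$, arbitrarily little.

Let $\Psi^k_\sigma$ displace each point by $\sigma\xi(kp)$ in the chosen direction, where $k\in\mathbb N$. This is a Hamiltonian flow. By (4.3), the distribution of $p$ has no atoms. Wiener's theorem on the Fourier coefficients of measures without atoms, with a diagonal argument, gives a sequence $k\to\infty$ along which

$$\int g\,e^{ilkp}\,d\mu\to0\quad\text{for all continuous }g\text{ and all integers }l\ne0.$$

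Along this sequence $\Psi^k_{\sigma\#}\mu\to\mu^\sigma$ weakly, and the convergence is uniform in $\sigma$ by equicontinuity.

Since $\Psi^k_\sigma$ preserves $p$, we have $|G(\Psi^k_\sigma z-\Psi^k_\sigma z')|\le C+\log^+|p-p'|^{-1}$. By (4.3) these functions are uniformly integrable, so the energies converge too. By (P3), the states converge in norm, uniformly in $\sigma$. ∎

## 5. Results

We first treat open-loop control, then feedback, and finally layers of finite thickness. Assumption (2.6) remains in force.

### 5.1 Confinement without Measurements

**Theorem 2.** *Let $0<h<h'<b$, $M\ge0$ and $\delta>0$. There is a control on $[0,\infty)$ such that every solution with $\operatorname{supp}\mu_0\subset\Pi_h$ and $e(0)\le M$ satisfies*

$$\operatorname{supp}\mu_t\subset\Pi_{h'},\qquad e(t)\le e(0)+\delta\qquad\text{for all }t\ge0.$$

*In particular, if $e(0)=E(\mu_0)$, then*

$$\|\mu_t-\tilde\mu\|^2\le\|\mu_0-\tilde\mu\|^2+2\pi h'+2\delta\qquad\text{for all }t\ge0.$$

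*Proof.* The last inequality follows from (2.3). It suffices to prove the rest on $[0,1]$, since we can then iterate with widths increasing to $h'$ and with summable errors.

*Step 1: the control.* Put $\ell=(h'-h)/10$ and $y_j=h+j\ell$. Choose smooth even functions $W_1,W_2\ge0$ of $y$ such that

- $W_1=0$ for $|y|\le h$, and $W_1=1$ for $|y|\ge y_1$;
- $W_2=0$ for $|y|\le y_2$, and $W_2'=1$ for $y\ge y_3$.

Let $W=\Lambda W_1+VW_2$. Its flow is the shear $\Psi_t(x,y)=(x+tW'(y),y)$. The first term will hold back almost all of the vorticity, and the second will stop the rest. We choose $\Lambda$ large, then $V$ large, and finally an integer $n$ large. The symbol $o(1)$ refers to $n\to\infty$ and is uniform over solutions.

Divide $[0,1]$ into $n$ equal cycles. In each cycle the sources are off, except for a final burst of duration $\tau\le n^{-2}$ whose flow approximates $\Psi_{\sigma/n}$, $0\le\sigma\le1$. By Corollary 1 and Lemma 3, we can make the errors within each burst $O(n^{-2})$, both in the distance $d$ and in the energy. We can also ensure that the flow $\Phi_t$ of the whole control tends to $\Psi_t$ in $C^3$ near $\Pi_{h'}$, uniformly in $t$.

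By the continuity argument, we may assume that the solution lies in $\Pi_{h'}$.

*Step 2: the energy.* Let $L(t)=e(t)+\int W\,d\mu_t$. Consider a cycle that begins at $t_0$ with $L(t_0)\le M+1$, and whose burst begins at $t_1$.

Before the burst, $e$ is constant and $\int W\,d\mu_t$ has derivative $B(\mu_t,W)$. For the burst we use (4.2), (P4) and the identity $W\circ\Psi_t=W$. The increment of $L$ over the cycle is

$$\int_{t_0}^{t_1}B(\mu_t,W)\,dt-\int_0^{1/n}B(\Psi_{t\#}\mu_{t_1},W)\,dt+O(n^{-2}).$$

All states in this formula lie in $\mathcal K(h',M+2)$, at distance $o(1)$ from $\mu_{t_1}$. By (P2) the increment is $o(1/n)$. Within the cycle, $L$ varies by $O(1/n)$. Induction over the cycles gives $L(t)\le e(0)+o(1)$.

As $W\ge0$, this proves the bound on $e$. As $e\ge-\pi b$, it also gives

$$\mu_t\{|y|\ge y_1\}\le m:=(M+1+\pi b)/\Lambda.\tag{5.1}$$

Fix $\Lambda$ so that $C_0(2,b)\sqrt m\le\min(1,\ell)$.

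*Step 3: the support.* Let $\eta(y)$ be a cut-off equal to $1$ on $\Pi_{y_1}$ and supported in $\Pi_{y_2}$. Let $v_t$ be the vertical component of $u_{\eta\mu_t}$ in $\{y\ge y_3\}$. There the derivatives of $u_{\eta\mu_t}$ are bounded in terms of $\ell$, and $v_t$ has zero mean in $x$.

For $\varphi$ supported in $\Pi_{y_2}$, test (2.7) with $\varphi\circ\Phi_{t'}\circ\Phi_t^{-1}$. This is $C^2$-close to $\varphi\circ\Psi_{t'-t}$, which does not depend on $V$. Taking for $\varphi$ the product of $\eta$ with derivatives of the Biot–Savart kernel, we obtain

$$\|v_t-v_{t'}\|_{C^2}\le C_\Lambda|t-t'|+o(1),$$

with $C_\Lambda$ independent of $V$. Define

$$Z_t(x,y)=\int_0^tv_{t'}(x+Vt',y)\,dt'.$$

Splitting the integral into periods of length $2\pi/V$ and using the zero mean gives $\|Z_t\|_{C^2}\le C_\Lambda/V+o(1)$.

Let $\kappa(y)$ vanish for $y\le y_3$ and equal $1$ for $y\ge y_4$. Put

$$Y(t,\cdot)=(y-y_6-\ell t-\kappa Z_t)\circ\Phi_t^{-1}.$$

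The map $\Psi_t$ preserves $y$ and is a translation for $y\ge y_3$. Hence $Y$ differs from $y-y_6-\ell t$ by at most $C_\Lambda/V+o(1)$ in $C^2$. Wherever $Y\ge0$ we therefore have $y\ge y_5$, and

$$\partial_tY+X_QY=-\ell-v_t+o(1),\qquad u_{\eta\mu_t}\cdot\nabla Y=v_t+O(C_\Lambda/V)+o(1).$$

For large $V$ and $n$, Lemma 2 applies with $A=2$ and the mass bound (5.1). It gives $Y\le\ell$, and so $y\le y_9$, on the support. The lower side is treated in the same way. Since $y_9<h'$, the continuity argument closes. ∎

A preliminary burst removes the dependence on the initial thickness.

**Theorem 3.** *Let $\mu_0$ be a state supported on a Jordan curve in $\Pi$ that winds once around the cylinder, has zero area and divides $\Pi$ into two parts of equal area. For all $\varepsilon,T>0$ there is a control on $[0,\infty)$ such that every solution starting from $\mu_0$ satisfies*

$$\operatorname{supp}\mu_t\subset\Pi_\varepsilon,\qquad\|\mu_t-\tilde\mu\|\le\varepsilon\qquad\text{for all }t\ge T.$$

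*Proof.* Let $h>0$ be small. The two sides of the curve are annuli of area $2\pi b$. Using conformal coordinates, choose in each a smooth non-contractible curve that cuts off area $2\pi(b-h)$ next to the line $y=\pm b$.

A compactly supported isotopy of $\Pi$ takes these two curves to $y=\pm h$. The areas of the three complementary annuli match, so Moser's (1965) argument makes the isotopy area-preserving. It is then Hamiltonian, since a compactly supported divergence-free field has zero flux through every loop in $\Pi$. It carries $\mu_0$ into $\Pi_h$.

Follow this by the horizontal isotopy of Lemma 4, with $\rho$ uniform on $[-\pi,\pi]$. The resulting state is as close as we wish to a parallel state, whose energy is nonpositive. By Corollary 1, Lemma 3 and (P4), a burst of some duration $\tau<T$ achieves $\operatorname{supp}\mu_\tau\subset\Pi_{2h}$ and $e(\tau)\le h$ for every solution.

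From time $\tau$ on, Theorem 2 keeps the support in $\Pi_{3h}$ and keeps $e\le2h$. By (2.3), $\|\mu_t-\tilde\mu\|^2\le(4+6\pi)h$. ∎

### 5.2 Exponential Decay under Feedback

A *sampled feedback* assigns to each integer $j\ge0$ and each state $\mu_j$ a control supported in $(j,j+1)$. No continuity in the state is required. A *closed-loop solution* is, on each interval $[j,j+1]$, a solution starting from $\mu_j$ with that control. Thus the energy inequality is imposed from every sampling time.

**Theorem 4.** *Let $0<h<h'<b$ and $\lambda>0$. There is a sampled feedback such that every closed-loop solution with $\operatorname{supp}\mu_0\subset\Pi_h$ stays in $\Pi_{h'}$ and satisfies*

$$\|\mu_t-\mu_\infty\|\le e^{-\lambda t}\qquad\text{for all }t\ge1,$$

*where $\mu_\infty$ is a parallel state that may depend on the solution.*

By (2.3), $\|\mu_\infty-\tilde\mu\|^2\le2\pi h'$. For the sheets of Theorem 3, a preliminary burst allows $h'$ to be arbitrarily small.

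*Proof.* Let $\mu$ be a state in $\Pi_c$, and let $0<\delta<b-c$. We claim that there is a control supported in $(0,1)$ for which every solution starting from $\mu$ satisfies, for $0\le t\le1$,

$$\operatorname{supp}\mu_t\subset\Pi_{c+\delta},\qquad\|\mu_t-\langle\mu\rangle\|\le\|\mu-\langle\mu\rangle\|+\delta,\qquad\|\mu_1-\langle\mu\rangle\|\le\delta.\tag{5.2}$$

Choose $r<\delta/8$ so small that vertical shifts by at most $r$ move $\langle\mu\rangle$ by less than $\delta/2$. Let $\rho$ be a smooth even probability density supported in $[-r,r]$. Let $\omega(y)$ be the vertical convolution of $\langle\mu\rangle$ with $\rho$, and put $\psi=G*\omega$.

Apply Lemma 4 vertically with $\rho$, and then horizontally with the uniform law on $[-\pi,\pi]$. Realize the resulting isotopy by a burst of duration $\tau$. By (4.2) and (P3), during the burst $\mu_t$ stays arbitrarily close in norm to averages of translates of $\mu$ with vertical shifts at most $r$. Each such average is within $\|\mu-\langle\mu\rangle\|+\delta/2$ of $\langle\mu\rangle$.

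We can also keep the support in $\Pi_{c+\delta/4}$, and make the relative energy

$$\mathcal R(t)=e(t)-\int\psi\,d\mu_t+E(\omega)=e(t)-E(\mu_t)+\tfrac12\|\mu_t-\omega\|^2$$

arbitrarily small at $t=\tau$, with $\omega$ fixed.

Now switch the sources off. Write $(u',v')=u_{\mu_t}-u_\omega$. Integration by parts, justified by mollifying $\mu_t$, gives

$$\dot{\mathcal R}=-B(\mu_t,\psi)=-\int\psi''(y)\,u'v'\,dx\,dy\le\|\omega\|_\infty\mathcal R.$$

So $\|\mu_t-\omega\|$ is arbitrarily small on $[\tau,1]$, which gives both norm estimates in (5.2).

For the support, let $\eta$ equal $1$ on $\Pi_{c+\delta/4}$ and be supported in $\Pi_{c+\delta/3}$. Take $Y=\pm y-c-\delta/2-\delta t/4$. The mass of $(1-\eta)\mu_t$ and the vertical velocity of $\eta\mu_t$ on $\{Y\ge0\}$ are both $O(\|\mu_t-\omega\|)$, since they vanish for $\omega$. Lemma 2 gives $Y\le\delta/4$ on the support, and (5.2) follows.

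Define the feedback by applying (5.2) at time $j$ with tolerance $\delta_j=\delta_0e^{-\lambda j}$. Horizontal averaging is an orthogonal projection, so

$$\|\langle\mu_{j+1}\rangle-\langle\mu_j\rangle\|\le\delta_j,\qquad\|\mu_{j+1}-\langle\mu_{j+1}\rangle\|\le\delta_j.$$

Hence $\langle\mu_j\rangle$ converges to a parallel state $\mu_\infty$. For $j\ge1$ and $j\le t\le j+1$,

$$\|\mu_t-\mu_\infty\|\le\delta_{j-1}+\delta_j+\sum_{i\ge j}\delta_i.$$

Taking $\delta_0$ small proves the theorem. ∎

### 5.3 Layers of Finite Thickness

Consider vorticity $\mathbf 1_D/(2h)$, where $D$ has area $4\pi h$. The Euler flow is then unique and transports $D$ to a set $D(t)$ (Yudovich 1963). Once the sources are off, this flow is defined on the whole cylinder, and we no longer require $D(t)\subset\Pi$.

Let $\kappa_*\approx1.278$ solve $\kappa-1=e^{-\kappa}$. The flat layer $\omega_*=\mathbf 1_{\Pi_h}/(2h)$ is unstable at all wavenumbers $n\ge1$ with $2nh<\kappa_*$ (Rayleigh 1880). Their number $n_*$ tends to infinity as $h\to0$.

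**Theorem 5.** *Suppose that $\kappa_*/(2h)$ is not an integer. Let $D$ be a measurable set of area $4\pi h$ with compact closure in $\Pi$. For all $\varepsilon,T>0$ there is a smooth control supported in $(0,T)$ such that*

$$\operatorname{area}\big(D(t)\,\triangle\,\Pi_h\big)\le\varepsilon\qquad\text{for all }t\ge T.$$

We will steer the layer onto a free trajectory that never leaves a neighbourhood of $\omega_*$. We begin with the uncontrolled dynamics.

Write $f=\omega-\omega_*$, $\psi_*=G*\omega_*$ and $q(y)=\big||y|-h\big|$. The function $f$ has zero mean and satisfies $|f|\le1/(2h)$. It is nonpositive in $\Pi_h$ and nonnegative outside. Hence

$$N:=-\int\psi_*f=\int|\psi_*(y)-\psi_*(h)|\,|f|.\tag{5.3}$$

The weight here is $q/2$ outside $\Pi_h$ and $\frac q2\big(1-\frac q{2h}\big)$ inside, so it is at least $q/4$. With the bound on $|f|$, this gives

$$\int\Big(\int|f|\,dy\Big)^2dx\le CN,\qquad\|f\|_{L^1}^2\le CN.\tag{5.4}$$

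Choose $\chi_\pm\in C_c^\infty(-b,b)$ equal to $1$ near $\pm h$ and to $0$ near $\mp h$. Put $a_n^\pm=\int\chi_\pm(y)e^{-inx}f$. For Lipschitz $\phi$, the function $\phi-\phi(h)\chi_+-\phi(-h)\chi_-$ is $O(q)$, so

$$\int\phi(y)e^{-inx}f=\phi(h)a_n^++\phi(-h)a_n^-+O(N).\tag{5.5}$$

Let $a=(a_n^\pm)_{1\le n\le n_*}$. Without control, $P=\int yf$ and $\mathcal H=E(\omega_*)-E(\omega)=N-\frac12\|f\|^2$ are conserved. The following estimate is proved in Appendix A.

**Lemma 5.** *If $\kappa_*/(2h)$ is not an integer, there are $N_0,C>0$ such that $N\le C(|\mathcal H|+P^2+|a|^2)$ and $|\mathcal H|\le CN$ whenever $N\le N_0$.*

*Proof of Theorem 5. Step 1: the unstable modes.* Test the uncontrolled equation with $\varphi=\chi_\pm e^{-inx}$. By (P1) and (5.4), the term quadratic in $f$ is $O(N)$. By (2.1) and (5.5), the two linear terms are

$$\int f\psi_*'\varphi_x=\pm\frac{in}2a_n^\pm+O(N),\qquad\int\omega_*u_f\cdot\nabla\varphi=\mp\frac i{4h}\big(a_n^\pm+e^{-2nh}a_n^\mp\big)+O(N).$$

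Therefore

$$\dot a_n^\pm=\pm\frac i{4h}\big[(2nh-1)a_n^\pm-e^{-2nh}a_n^\mp\big]+O(N).$$

For $1\le n\le n_*$, the eigenvalues $\pm(4h)^{-1}\sqrt{e^{-4nh}-(2nh-1)^2}$ are real and nonzero. In eigenvector coordinates $a=(a^u,a^s)$, there is thus $\gamma>0$ with

$$\frac d{dt}|a^u|\ge\gamma|a^u|-CN,\qquad\frac d{dt}|a^s|\le-\gamma|a^s|+CN.\tag{5.6}$$

*Step 2: a family of controls.* Under the flow of a stream function $H$, starting at $\omega_*$, the initial derivative of $a_n^\pm$ is $\mp(2h)^{-1}\int H_x(x,\pm h)e^{-inx}dx$. These numbers can be prescribed freely. So there are $H_c\in C_c^\infty(\Pi)$, real-linear in $c\in\mathbb C^{n_*}$, whose time-one maps take $\omega_*$ to states with $a^u=c+O(|c|^2)$ and $N=O(|c|^2)$.

There is also a compactly supported Hamiltonian isotopy of $\Pi$ that takes $D$ arbitrarily close to $\Pi_h$ in area. To construct it, approximate both sets by the same number of disjoint smooth closed discs, all of equal area, and carry one family to the other by Moser's argument (cf. Brenier & Gangbo 2003).

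Compose the two isotopies, and realize them by bursts depending smoothly on $c$. Both $a$ and $N$ are weakly continuous functions of the state. For each small $r>0$, Corollary 1 and Lemma 3 therefore give bursts $Q_c$, $|c|\le r$, of a common duration $\tau<T$, such that

$$N(\tau)\le C_1r^2,\qquad|a^u(\tau)-c|<r/2,\tag{5.7}$$

with $C_1$ independent of $r$. The sources are off after time $\tau$. By uniqueness and compactness, the solutions depend weakly continuously on $c$, uniformly on bounded time intervals.

*Step 3: selection of the control.* We use the topological argument of Ważewski (1947). By (5.4), (5.5), (5.7) and Lemma 5, we have $|\mathcal H|+P^2\le Cr^2$ and $|a^s(\tau)|<C_2r$.

While $|a^u|\le2r$, $|a^s|\le C_2r$ and $N\le N_0$, Lemma 5 gives $N\le C_3r^2$. For small $r$ this is below $N_0$, and (5.6) prevents $|a^s|$ from reaching $C_2r$. Hence $N\le C_3r^2$ for as long as $|a^u|\le2r$. During that time, (5.6) shows that $|a^u|$ has positive derivative whenever $|a^u|\ge r/2$.

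Suppose that every solution in the family reaches $|a^u|=2r$, first at time $t(c)$. The crossing is transversal, so $t(c)$ is continuous. Then $c\mapsto a^u(t(c))$ is a continuous map on the ball $|c|\le r$ with no zero. On the boundary of the ball it is homotopic, through maps with no zero, to $c\mapsto a^u(\tau)$, and by (5.7) to the identity. This contradicts Brouwer's theorem.

Thus for some $c$ we have $N\le C_3r^2$ for all $t\ge\tau$. If $n_*=0$, this follows directly from Lemma 5. By (5.4), the area of $D(t)\triangle\Pi_h$ is $O(r)$. ∎

## 6. Discussion and Conclusions

The linear theory of Protas & Sakajo (2018) requires more sources in each array than there are wavenumbers to be stabilized. For one-signed vorticity and unrestricted source strengths, we have shown that confinement in the nonlinear problem needs only four. The staggered arrangement, which is degenerate in their linear analysis, is the one for which four sources generate a dense Lie algebra.

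The mechanism of Theorem 2 differs from modal control. The source flows are irrotational, but their commutators imitate a shear. The vorticity must then spend energy to move away from the centre line, whatever happens at small scales. For this reason the control needs neither measurements nor regularity of the sheet.

The results have clear limits. We obtain no estimate of the source strengths, and the norm $\|\cdot\|$ measures only the velocity induced by the vorticity, not the large source flow during a burst. The controlled sheet is thin and close to the flat sheet in energy, but it may be finely folded. We do not prove exact convergence to the flat sheet; for bounded vorticity it is excluded by incompressibility. The control in Theorem 5 is bounded and of finite duration, but it depends on the exact initial set and does not protect against later disturbances.

The main remaining question is whether a true sheet can be confined for all time by controls that are bounded uniformly in time. It would also be valuable to find the cost of confinement to a given thickness, and to treat vorticity of both signs.

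## Appendix A. Energy of a Perturbed Layer

We prove Lemma 5 by an energy estimate in the spirit of Wan & Pulvirenti (1985). Wide, stable layers were treated by Beichman & Denisov (2016). Here $o(N)$ refers to $N\to0$, and $|a_n|^2=|a_n^+|^2+|a_n^-|^2$.

Insert (2.1) in $\|f\|^2=\iint Gff$. By (5.5), $a_0^++a_0^-=O(N)$ and $P=h(a_0^+-a_0^-)+O(N)$. Applying (5.5) in both variables, we find that the term $-|y|/4\pi$ contributes at most $CP^2+O(N^{3/2})$. In the same way, the $n$th term contributes at most

$$\frac{1+e^{-2nh}}{2\pi n}|a_n|^2+O(N^{3/2}).$$

Let $G_R(x)$ be the supremum over $y$ of the modulus of the sum of the terms with $n>R$. By Abel summation, $G_R(x)\le C/(R|x|)$, and also $G_R(x)\le C+\log^+|x|^{-1}$. Hence $\|G_R\|_{L^1}\to0$. By Young's inequality and (5.4), these terms contribute at most $\epsilon_RN$, where $\epsilon_R\to0$. Thus, for fixed $R$,

$$\frac12\|f\|^2\le\sum_{n=1}^R\frac{1+e^{-2nh}}{2nh}\cdot\frac h{2\pi}|a_n|^2+CP^2+\epsilon_RN+o(N).\tag{A.1}$$

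In particular $|\mathcal H|\le CN$ for small $N$.

For small $\beta>0$, put $\sigma_\pm(x)=\int_{|y\mp h|<\beta}f\,dy$. The function $f$ has opposite signs on the two sides of each edge, and $|f|\le1/(2h)$. Therefore

$$\int_{|y\mp h|<\beta}q\,|f|\,dy\ge h\,\sigma_\pm(x)^2.$$

By (5.3),

$$N\ge\frac h2\Big(1-\frac\beta{2h}\Big)\int(\sigma_+^2+\sigma_-^2)\,dx.$$

For fixed $\beta$ we have $\int\sigma_\pm e^{-inx}dx=a_n^\pm+O(N)$. Since $\beta$ is arbitrary, Bessel's inequality gives

$$\sum_{n=1}^R\frac h{2\pi}|a_n|^2\le N+o(N).\tag{A.2}$$

The hypothesis on $h$ implies that $(1+e^{-2nh})/(2nh)\le\vartheta<1$ for all $n>n_*$. Combining (A.1) and (A.2),

$$\mathcal H=N-\tfrac12\|f\|^2\ge(1-\vartheta-\epsilon_R)N-o(N)-C(P^2+|a|^2).$$

Choosing $R$ large and then $N_0$ small proves the lemma. ∎

## References

Agrachev, A. & Kazandjian, B. 2026 Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939.

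Agrachev, A. & Sarychev, A. 2006 Controllability of 2D Euler and Navier–Stokes equations by degenerate forcing. *Commun. Math. Phys.* **265**, 673–697.

Agrachev, A. & Sarychev, A. 2022 Control on the manifolds of mappings with a view to the deep learning. *J. Dyn. Control Syst.* **28**, 989–1008.

Ammari, K., Hmidi, T. & Yang, H. 2026 Boundary control of two-dimensional point-vortex systems. arXiv:2610.11564.

Arnold, V. I. 1966 On an a priori estimate in the theory of hydrodynamical stability. *Izv. Vyssh. Uchebn. Zaved. Mat.* no. 5, 3–5.

Beichman, J. & Denisov, S. 2016 2D Euler equation on the strip: stability of a rectangular patch. arXiv:1605.04230.

Brenier, Y. & Gangbo, W. 2003 $L^p$ approximation of maps by diffeomorphisms. *Calc. Var.* **16**, 147–164.

Coron, J.-M. 1996 On the controllability of 2-D incompressible perfect fluids. *J. Math. Pures Appl.* **75**, 155–188.

Coron, J.-M. 1999 On the null asymptotic stabilization of the two-dimensional incompressible Euler equations in a simply connected domain. *SIAM J. Control Optim.* **37**, 1874–1896.

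Delort, J.-M. 1991 Existence de nappes de tourbillon en dimension deux. *J. Am. Math. Soc.* **4**, 553–586.

Dorsz, J. & Glass, O. 2022 Exact controllability of the vortex system by means of a single vortex. arXiv:2209.06483.

Dritschel, D. G. 1989 On the stabilization of a two-dimensional vortex strip by adverse shear. *J. Fluid Mech.* **206**, 193–221.

Glass, O. & Horsin, T. 2010 Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches. *J. Math. Pures Appl.* **93**, 61–90.

Jones, S. W. & Aref, H. 1988 Chaotic advection in pulsed source–sink systems. *Phys. Fluids* **31**, 469–485.

Kaufman, R. 1968 On Hausdorff dimension of projections. *Mathematika* **15**, 153–155.

Krasny, R. 1986 Desingularization of periodic vortex sheet roll-up. *J. Comput. Phys.* **65**, 292–313.

Kurzweil, J. & Jarník, J. 1987 Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.* **38**, 241–256.

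Lopes Filho, M. C., Nussenzveig Lopes, H. J. & Schochet, S. 2007 A criterion for the equivalence of the Birkhoff–Rott and Euler descriptions of vortex sheet evolution. *Trans. Am. Math. Soc.* **359**, 4125–4142.

Marchioro, C. 1994 Bounds on the growth of the support of a vortex patch. *Commun. Math. Phys.* **164**, 507–524.

Moore, D. W. 1979 The spontaneous appearance of a singularity in the shape of an evolving vortex sheet. *Proc. R. Soc. Lond. A* **365**, 105–119.

Moser, J. 1965 On the volume elements on a manifold. *Trans. Am. Math. Soc.* **120**, 286–294.

Protas, B. & Sakajo, T. 2018 Harnessing the Kelvin–Helmholtz instability: feedback stabilization of an inviscid vortex sheet. *J. Fluid Mech.* **852**, 146–177; arXiv:1711.03249.

Rayleigh, Lord 1880 On the stability, or instability, of certain fluid motions. *Proc. Lond. Math. Soc.* **11**, 57–70.

Schochet, S. 1995 The weak vorticity formulation of the 2-D Euler equations and concentration-cancellation. *Commun. Partial Differ. Equ.* **20**, 1077–1104.

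Sulem, C., Sulem, P.-L., Bardos, C. & Frisch, U. 1981 Finite time analyticity for the two and three dimensional Kelvin–Helmholtz instability. *Commun. Math. Phys.* **80**, 485–516.

Thalabard, S., Bec, J. & Mailybaev, A. A. 2020 From the butterfly effect to spontaneous stochasticity in singular shear flows. *Commun. Phys.* **3**, 122.

Wan, Y. H. & Pulvirenti, M. 1985 Nonlinear stability of circular vortex patches. *Commun. Math. Phys.* **99**, 435–450.

Ważewski, T. 1947 Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Ann. Soc. Polon. Math.* **20**, 279–313.

Yudovich, V. I. 1963 Non-stationary flow of an ideal incompressible liquid. *USSR Comput. Math. Math. Phys.* **3**, 1407–1456.
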